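\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Distributed Computing via Binary Matrices:\\ A Simpler Proof with a Single Transmission Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider MapReduce on $K$ servers, with the map phase specified by a binary matrix having $r$ zeros in each column. Agrawal and Krishnan proved that if the ones of the matrix are covered without overlap by identity submatrices of a common size $g\geq 2$, then the communication load $\frac{2}{g}(1-\frac{r}{K})$ is achievable without splitting intermediate values. Their proof uses a coded and an uncoded transmission for each submatrix, and treats two kinds of receivers separately. We prove the same theorem with one rule for sending and one for decoding: in each submatrix, any two servers broadcast the XOR of the packets they hold. The proof takes two short paragraphs and uses no auxiliary result. The same rule recovers the known load for up to $g-2$ full stragglers. With $e+2$ senders per submatrix, it also tolerates the loss of the broadcasts of any $e\leq g-2$ servers, which need not be known in advance.
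\end{abstract}

\section{Introduction}
MapReduce \cite{mapreduce} spreads a computation on a large file over many servers. In the \textit{map} phase, each server turns the subfiles it stores into intermediate values (IVAs). In the \textit{shuffle} phase the servers exchange IVAs, and in the \textit{reduce} phase each server computes its share of the outputs. Li, Maddah-Ali, Yu and Avestimehr \cite{RDC} showed that if each subfile is mapped at $r$ of the $K$ servers, coding can lower the communication load from $1-\frac{r}{K}$ to the optimal value $\frac{1}{r}(1-\frac{r}{K})$. Their scheme cuts the data to be delivered into smaller chunks. So do the device-to-device caching scheme of \cite{JCM} and the computing schemes built on placement delivery arrays \cite{YTC,QYS}.

Agrawal and Krishnan \cite{AK} described the map phase by a binary matrix and gave a shuffling scheme that needs no chunks (see also \cite{ASKVK}). Their main theorem gives the load $\frac{2}{g}(1-\frac{r}{K})$ whenever the matrix has a non-overlapping cover by identity submatrices of size $g\geq 2$. For each submatrix, one server sends an XOR, and another server sends uncoded the data that the first one lacks. The same pair of transmissions occurs in embedded index coding. Porter and Wootters \cite[Theorem 4]{PW} use it to simulate a central sender at twice the cost, and Mahesh and Rajan \cite{MR} use it to serve a bi-clique.

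This note proves the theorem of \cite{AK} by letting the second server do exactly what the first one does. The XOR itself is not new. It is the coded transmission of \cite{AK}, it goes back to the clique covers of Birk and Kol \cite{BK}, and it is the parity announcement of the folklore hat-guessing puzzle. The idea of letting only some members of a multicast group transmit also appears in \cite{ZJ}. Our observation is only that two such XORs, from any two servers of a submatrix, already serve all its servers. The uncoded transmission and its separate analysis can therefore be dropped.

The note is organized as follows. Section \ref{model} fixes the model, and Section \ref{matrices} recalls the definitions. Section \ref{proofsec} gives the proof and compares it with the earlier ones. The later parts are not needed for the proof. They show that the new scheme can still be load balanced (Section \ref{balance}) and can still handle up to $g-2$ stragglers (Section \ref{stragglers}).

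\textit{Notations and Terminologies:} We write $[m]=\{1,\ldots,m\}$. The entry of a matrix $C$ in row $k$ and column $f$ is $C(k,f)$. The symbol $\oplus$ denotes bitwise XOR, and an empty XOR is zero.

\section{System Model}
\label{model}
We use the model of \cite{RDC,AK}. A set ${\cal K}$ of $K$ servers must compute $Q$ functions of a file, where $\beta=Q/K$ is a positive integer. The file consists of a set ${\cal N}$ of $N$ subfiles, and $N$ is called the \textit{file complexity}. Function $q\in[Q]$ is computed from the IVAs $v_{q,f}$, $f\in{\cal N}$. Each $v_{q,f}$ has $T$ bits and depends only on subfile $f$.

\subsection{Map Phase}
Every subfile is stored at $r$ servers, and $r$ is called the \textit{computation load}. A server that stores $f$ computes $v_{q,f}$ for all $q\in[Q]$.

\subsection{Shuffle Phase}
The set $[Q]$ is partitioned into sets ${\cal W}_k$ of size $\beta$, with ${\cal W}_k$ assigned to server $k$. We call the $\beta T$-bit string
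\[
x_{k,f}=(v_{q,f}: q\in{\cal W}_k)
\]
a \textit{packet}. The $KN$ packets together comprise all $QNT$ bits of the IVAs. Server $k$ wants $x_{k,f}$ for every $f$, and the servers broadcast messages to one another to supply the missing packets. The \textit{communication load} $L$ is the total number of bits broadcast, divided by $QNT$.

\subsection{Reduce Phase}
Server $k$ evaluates the functions in ${\cal W}_k$ from the packets $x_{k,f}$, $f\in{\cal N}$.

\section{Binary Matrices and Coded Shuffling}
\label{matrices}
The following notions are taken from \cite{AK} and from the earlier work \cite{SSP} on coded caching.

\begin{definition}[Binary Computing Matrix]
A $(K,N,r)$-binary computing matrix is a $\{0,1\}$-matrix $C$, with row set ${\cal K}$ and column set ${\cal N}$, that has exactly $r$ zeros in each column. In its map phase, server $k$ stores subfile $f$ exactly when $C(k,f)=0$.
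\end{definition}

\begin{definition}[Non-overlapping Identity Submatrix Cover]
An identity submatrix of size $g$ is a choice of $g$ rows and $g$ columns on which $C$ is a permutation matrix. A family of identity submatrices is a non-overlapping cover if each $1$ of $C$ lies in exactly one of them.
\end{definition}

\begin{example}
\label{ex}
The placement of \cite{RDC} for $K=4$ and $r=2$ has the matrix
\[
\begin{array}{c|cccccc}
 &12&13&14&23&24&34\\ \hline
1&0&0&0&1&1&1\\
2&0&1&1&0&0&1\\
3&1&0&1&0&1&0\\
4&1&1&0&1&0&0
\end{array}
\]
Any three servers, together with the three columns labelled by pairs of them, give an identity submatrix. These four submatrices form a non-overlapping cover with $g=3$.
\end{example}

\subsection{A data shuffling scheme with a single rule}
\label{proofsec}
We now state and prove the main theorem.

\begin{theorem}[{\cite[Theorem 1]{AK}}]
\label{main}
Let $C$ be a $(K,N,r)$-binary computing matrix with a non-overlapping cover by identity submatrices, each of size $g\geq2$. Then there is a distributed computing scheme on $K$ servers with computation load $r$, file complexity $N$ and communication load
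\[
L=\frac{2}{g}\left(1-\frac{r}{K}\right).
\]
\end{theorem}

\begin{IEEEproof}
Use the map phase of $C$. The missing packets are the $x_{k,f}$ with $C(k,f)=1$, which form a fraction $1-\frac{r}{K}$ of all packets. The cover partitions them into groups of $g$, one for each submatrix. The packets of a group are wanted by $g$ different servers. Since the other entries of the submatrix are $0$, each of these servers holds every packet of the group except its own.

In each group, \emph{let any two of the $g$ servers each broadcast the XOR of the packets of the group that it holds.} Every server of the group hears such an XOR from a server other than itself. Its own packet is a term of this XOR, and it holds all the other terms, so it cancels them and obtains its packet. Thus every $g$ missing packets are delivered by two broadcasts of one packet length each, and $L=\frac{2}{g}(1-\frac{r}{K})$.
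\end{IEEEproof}

In symbols, if the packets of a group are $x_1,\ldots,x_g$, the sending and decoding rules are
\[
y_j=\bigoplus_{m\neq j}x_m,
\qquad
x_i=y_j\oplus\bigoplus_{m\neq i,j}x_m\quad(j\neq i).
\]
Like the scheme of \cite{AK}, this scheme works for all $\beta$ and $T$, never splits an IVA, and has only two senders per submatrix.

\begin{example}[Continuation of Example \ref{ex}]
Let $Q=4$ and ${\cal W}_k=\{k\}$. The submatrix with rows $1,2,3$ has the packets $v_{1,23}$, $v_{2,13}$ and $v_{3,12}$. Server $1$ sends $v_{2,13}\oplus v_{3,12}$, and server $2$ sends $v_{1,23}\oplus v_{3,12}$. Each of them decodes from the other's message, and server $3$ can use either message. The four submatrices cost $8T$ bits in all, so $L=8/24=1/3$.
\end{example}

\subsubsection{Comparison with earlier proofs}
We know of three earlier routes to Theorem \ref{main}.
\begin{itemize}
\item The proof in \cite{AK} first establishes a lemma for one submatrix. It singles out a server, constructs a coded message and checks that the other $g-1$ servers can decode it. It then constructs an uncoded message for the exceptional server. The proof above has one kind of message and no exceptional server, so one decoding argument covers every receiver.

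\item One can take the scheme in which a central sender broadcasts the XOR of each whole group, and apply \cite[Theorem 4]{PW}. That theorem is proved through a minrank characterization of linear index codes. Even when specialized to one group, its proof uses the two kinds of message of \cite{AK}, and the receivers rebuild the central message before decoding it. The proof above needs no central scheme and no simulation step.

\item The method of \cite{JCM,RDC,YTC} cuts each packet into $g-1$ chunks and assigns the chunks to the other servers of the group. Each receiver decodes $g-1$ messages and reassembles its packet. This gives the load $\frac{1}{g-1}(1-\frac{r}{K})$, which is smaller when $g\geq3$ and $r<K$. However, it assumes that $g-1$ divides $\beta T$, and it relies on the chunking that \cite{AK} set out to avoid.
\end{itemize}

The proof in \cite{AK} is already elementary, so the saving is modest in absolute terms. The mathematical change is the choice of the second message. Bundling the IVAs into packets, and reading off the load as a ratio instead of solving for the number of submatrices, only shorten the bookkeeping. What remains is a single XOR cancellation, a step that all three earlier routes also contain.

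\subsection{Load balancing of the scheme in Theorem \ref{main}}
\label{balance}
In \cite[Theorem 2]{AK}, two successive perfect matchings are used to share out the coded and the uncoded transmissions. Our two senders have the same role, so they can be selected in one step. We use the integral flow theorem \cite{FF}: a network with integer capacities has a maximum flow that is an integer on every arc.

\begin{corollary}
In the setting of Theorem \ref{main}, let the cover have $S$ submatrices, and let row $k$ of $C$ contain $w_k$ ones. The senders can be chosen so that every server $k$ makes at most $\lceil 2w_k/g\rceil$ broadcasts. If all $w_k$ are equal and $K$ divides $2S$, then every server sends exactly $2S\beta T/K$ bits.
\end{corollary}

\begin{IEEEproof}
Join a source to each submatrix by an arc of capacity $2$. Join each submatrix to each of its $g$ servers with capacity $1$, and each server $k$ to a sink with capacity $\lceil 2w_k/g\rceil$. Server $k$ belongs to exactly $w_k$ submatrices. Hence putting $2/g$ on every middle arc defines a feasible flow that saturates all source arcs. An integral maximum flow therefore selects two distinct servers in each submatrix, within the stated bounds.

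If all $w_k$ are equal, then $w_k=Sg/K$. If also $K$ divides $2S$, each bound equals $2S/K$. There are $2S$ broadcasts in total, so all $K$ bounds are attained.
\end{IEEEproof}

This gives the same total per server as \cite[Theorem 2]{AK}, where $K$ is assumed to divide $S$. That theorem also divides each server's traffic equally between its two kinds of message. This has no counterpart here, as there is only one kind.

\section{Extension to Stragglers}
\label{stragglers}
We consider two kinds of failure, one at a time. A \textit{full straggler} \cite{QYS,AK} takes no part in any phase. The $\kappa$ surviving servers are known when the shuffle begins, and each reduces $Q/\kappa$ functions, where $\kappa$ is assumed to divide $Q$.

A \textit{silent server} maps, listens and reduces as usual, but its broadcasts are lost. The silent servers are not known when the broadcasts are scheduled, although a receiver can identify the sender and the group of each message that arrives. Related models for device-to-device caching are studied in \cite{TS,UNR}.

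Part (a) of the next theorem is \cite[Theorem 3]{AK}. Part (b) uses the fact that all senders in our scheme are interchangeable.

\begin{theorem}
Let $C$ satisfy the hypotheses of Theorem \ref{main}.
\begin{enumerate}
\item[(a)] With any $K-\kappa\leq g-2$ full stragglers, where $\kappa$ divides $Q$, the load $\frac{2}{g}\cdot\frac{K-r}{\kappa}$ is achievable.
\item[(b)] For each integer $e$ with $0\leq e\leq g-2$, there is one fixed schedule that succeeds for every set of at most $e$ silent servers. Its load, counting lost broadcasts, is $\frac{e+2}{g}(1-\frac{r}{K})$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
(a) Remove the stragglers and their packets from each group. At least two servers remain, and each holds every remaining packet of the group except its own. So the rule in the proof of Theorem \ref{main} applies. The number of broadcasts is unchanged, and a packet now has $QT/\kappa$ bits instead of $QT/K$. The load is therefore multiplied by $K/\kappa$.

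(b) Apply the same rule with $e+2$ senders in each group. At least two of them are not silent, and by the proof of Theorem \ref{main} any two suffice. Every $g$ missing packets now cost $e+2$ broadcasts.
\end{IEEEproof}

\section{Conclusion}
In an identity submatrix, the XOR of the packets that one server holds serves every server but the sender. Any two senders therefore serve everyone. For a non-overlapping cover by identity submatrices of size $g\geq2$, this observation alone gives the load $\frac{2}{g}(1-\frac{r}{K})$ of Agrawal and Krishnan, with a single kind of transmission and no splitting of IVAs.

\end{document}
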